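# Faster and Sharp Rates for Riemannian SGD and SVRG Flows on Wasserstein Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Yi and Wang introduced SGD and SVRG flows for minimizing KL divergence on Wasserstein space. For $N$ components, their main theorem states complexity $O(N^{2/3}/\epsilon)$ for an $\epsilon$-stationary point and $O((N+\gamma^{-1}N^{2/3})\log\epsilon^{-1})$ under a log-Sobolev inequality. We construct a variance-reduced flow that replaces $N^{2/3}$ by $\sqrt N$ in both bounds. The result uses the same cost model, is dimension-free, and assumes nothing about the trajectory. We also show that the original diffusive SVRG flow cannot converge exponentially in general. With a new snapshot rule, its complexities scale as $\sqrt N\epsilon^{-5/4}$ and $\sqrt N\epsilon^{-1/4}$, and these bounds extend to SVRG Langevin dynamics with an additive discretization cost. Finally, we improve the rates of the SGD flow from $T^{-1/2}$ and $T^{-\alpha}$, $\alpha<1$, to $T^{-2/3}$ and $T^{-2}$. We prove lower bounds for all three flows.

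## 1 Introduction

Riemannian optimization carries gradient methods beyond Euclidean parameters. On Wasserstein space it also describes sampling, because the gradient flow of $F=D_{KL}(\cdot\,\|\,\mu)$ is the law of Langevin diffusion.

Yi and Wang [YW] built stochastic versions of this flow. Their Theorems 2 and 3 state the Euclidean rates of SGD and SVRG, both for the squared Riemannian gradient norm $I$ and, under a log-Sobolev inequality (LSI), for $F$. Their SVRG theorem also assumes a Hessian condition on the unknown solution.

Two effects separate these flows from their Euclidean counterparts. First, gradient noise only perturbs a diffusion coefficient that is already nondegenerate, so its effect is quadratic in the learning rate. Second, a diffusing particle keeps moving at equilibrium, so its SVRG variance never vanishes.

We exploit the first effect through evolution variational inequalities. We handle the second in two ways. A *transport flow* moves particles only when their law moves. A *distance rule* refreshes the snapshot of the original, *diffusive* flow whenever the particle has travelled far enough. The resulting complexities are below, with only the dependence on $N,\gamma,\epsilon$ shown.

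| Flow | $I\le\epsilon$ | $F\le\epsilon$ under LSI |
|---|---|---|
| SVRG, as stated in [YW] | $N^{2/3}\epsilon^{-1}$ | $(N+\gamma^{-1}N^{2/3})\log\epsilon^{-1}$ |
| **Transport flow, Theorem 4** | $N+\sqrt N\epsilon^{-1}$ | $(N+\gamma^{-1}\sqrt N)\log\epsilon^{-1}$ |
| **Diffusive SVRG, Theorem 5** | $N+\sqrt N\epsilon^{-5/4}$ | $N\log\epsilon^{-1}+\sqrt N\gamma^{-5/4}\epsilon^{-1/4}$ |
| SGD [YW] | $\epsilon^{-2}$ | $(\gamma\epsilon)^{-1/\alpha}$, $\alpha<1$ |
| **SGD, Theorem 2** | $\epsilon^{-3/2}$ | $\gamma^{-3/2}\epsilon^{-1/2}$ |

Theorems 3 and 6 give the lower bounds. In particular, the exponential convergence stated in [YW] fails for their SVRG diffusion on a Gaussian example, for every initial law.

## 2 Related Work

**Riemannian Optimization.** Our transport flow combines the forward–backward splitting of [SKL], the recursive estimator of SARAH and PAGE [NLST, LBZR], and De Giorgi's interpolation [AGS]. Deterministic Wasserstein proximal schemes without convexity are studied in [Luu+, LMSS]. The Euclidean $\sqrt N$ lower bound is due to [FLLZ], building on [CDHS].

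**Stochastic Sampling.** Second-order KL bias for stochastic gradient Langevin dynamics (SGLD) was proved in [LW] under Lipschitz Hessians, dissipativity and a warm start. First-order Wasserstein bias under strong convexity appears in [PW1, PW2, PeW], and [P26] studies KL convergence under fourth-moment noise. For stationarity, the bounds in [BCESZ, DNR] are of order $\epsilon^{-2}$ or larger. Theorem 1 gives $\epsilon^{-3/2}$ for SGLD.

For SVRG Langevin dynamics under LSI with condition number $\kappa$, [KS] obtain $\tilde O((N+d\sqrt N/\epsilon)\kappa^2)$. Theorem 5 lowers the powers of $d$, $\kappa$ and $1/\epsilon$ when the initial divergence is $O(d)$.

Rejection-based samplers lie outside the classes covered by our lower bounds, and they have better accuracy dependence than Theorem 5. The stationarity rate $\tilde O(1/\epsilon)$ of [CW] uses full gradients, so it costs a factor $N$. Under LSI, [CCDR, Theorem 3.6] gives $\tilde O(N+\kappa(\sqrt{Nd}+N^{2/3}d^{1/3}))$ in total variation. Our discrete bound can be smaller: for fixed $d,\epsilon$ and $\kappa=\sqrt N$, it is $N^{9/8}$ against $N^{7/6}$.

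## 3 Preliminaries

All laws have finite second moments on $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm, and $c,C$ for positive absolute constants. Put

$$F(\pi)=D_{KL}(\pi\|\mu),\qquad I(\pi)=\|\operatorname{grad}F(\pi)\|_\pi^2=\int\Big|\nabla\log\frac\pi\mu\Big|^2d\pi .$$

Also put $\mathcal H(\pi)=\int\pi\log\pi$ and $\mathcal J(\pi)=\int|\nabla\log\pi|^2d\pi$.

**Assumption 1.** $\mu\propto e^{-V}$, $\nabla V$ is $L$-Lipschitz, and $F(\pi_0)\le K$.

This assumption is in force throughout. LSI means $2\gamma F\le I$, where $\gamma\le L$, and then $\kappa=L/\gamma$. Complexity upper bounds under LSI are for $\epsilon\le K/2$. For smooth $V$, integration by parts gives

$$I(\pi)=\mathcal J(\pi)+\int(|\nabla V|^2-2\Delta V)\,d\pi.\tag{1}$$

We count cost as in [YW]. Time $dt$ at learning rate $\eta_t$ counts as $dt/\eta_t$ steps, each using $O(1)$ component gradients. A full gradient costs $N$.

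Let $\rho P_t$ be the gradient flow of $F$ started at $\rho$. The following two lemmas are known.

**Lemma 1** ([AGS, Chapters 10–11], [MS, Theorem 3.5]). *$I$ is lower semicontinuous and convex under mixtures. Moreover $\int_0^hI(\nu P_t)dt\le F(\nu)$ and $I(\nu P_t)\le e^{2Lt}I(\nu)$. If $Lh\le1/10$, then for all $\rho,\nu$,*

$$F(\rho P_h)+\frac h3I(\rho P_h)\le F(\nu)+\frac{\mathsf W_2^2(\rho,\nu)}h,\qquad I(\rho P_h)\le e^{3Lh}I(\nu)+\frac{2\mathsf W_2^2(\rho,\nu)}{h^2}.\tag{2}$$

*The second inequality also holds for the heat flow, with $L=0$ and $\mathcal J$ in place of $I$.*

**Lemma 2** ([AGS, Sections 4.1, 10.1, 10.4]). *For $s>0$ and $Y\in L^2$, the functional $\mathcal H(\nu)+\mathsf W_2^2(\nu,\operatorname{Law}Y)/(2s)$ has a unique minimizer $\nu$, which depends continuously on $(s,\operatorname{Law}Y)$. If $X\sim\nu$ is optimally coupled with $Y$, then $Y=X+s\nabla\log\nu(X)$.*

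We write $X=\operatorname{Prox}_s(Y)$, enlarging the probability space if necessary.

## 4 Riemannian Gradient Flow

### 4.1 Constructing Perturbed Gradient Flows

We treat a flow and a chain together:

$$dx_t=-\nabla V(x_t)dt+(2\,\mathrm{Id}+\eta_t\Sigma_t)^{1/2}dB_t,\tag{3}$$

$$x_{k+1}=x_k-\eta_k(\nabla V(x_k)+\zeta_k)+\sqrt{2\eta_k}\,\xi_k.\tag{4}$$

In (3), $\Sigma_t\succeq0$ is progressively measurable with $\operatorname{tr}\Sigma_t\le\sigma^2$, and any weak solution is allowed. In (4), conditionally on the past, $\mathbb E\zeta_k=0$, $\mathbb E|\zeta_k|^4\le\sigma^4$, and $\xi_k$ is an independent standard Gaussian. Set $\Lambda=\sigma^2$ for the flow and $\Lambda=\sigma^2+L\sqrt d$ for the chain.

**Schedule.** The absolute constants $c_0$ and $C_0$ are fixed in the proof. Given $0<\epsilon\le LK$, let $h=c_0/L$ and $M=\lceil C_0LK/\epsilon\rceil$. Let $\eta=2^{-m}h$, where $m\ge0$ is the least integer with $C_0L\eta^2\Lambda^2\le\epsilon$.

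1. Draw $J$ uniformly from $\{1,\dots,M\}$. Run $J$ windows of length $h$ at rate $\eta$.
2. For the flow, continue with windows of length $8^{-i}h$ at rate $4^{-i}\eta$, for all $i\ge1$.
3. For the chain, use the same window lengths at rate $\min\{4^{-i}\eta,8^{-i}h\}$, for $1\le i\le 2m+1+\lceil\log_2d\rceil$.

Let $\bar\pi$ be the law of the final point.

### 4.2 Convergence of Perturbed Gradient Flows

**Theorem 1.** *The schedule gives $I(\bar\pi)\le\epsilon$ using*

$$O\big(LK\epsilon^{-1}+\sqrt L\,\Lambda K\epsilon^{-3/2}\big)$$

*steps. The chain needs at most $\log_2d$ further steps.*

Under LSI, a run with $\epsilon=\gamma K$ gives $F(\bar\pi)\le K/2$. By *restarting* we mean repeating such runs with $K,K/2,K/4,\dots$

For a path $x$, let $\mathcal N_R(x)$ be the largest number of time intervals $[s,t]$ with disjoint interiors and $|x_t-x_s|\ge R$. The next bound will count snapshots.

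**Proposition 1.** *In Theorem 1, $\mathbb E\mathcal N_R(x)\le CK(d+K)/(\epsilon R^2)$ for every $R>0$.*

Both results are proved in Appendix A.

## 5 Riemannian Stochastic Gradient Flow

### 5.1 Constructing Riemannian SGD Flow

Let $V=\mathbb E_\xi V_\xi$. The SDE from which [YW] derive their SGD flow is (3) with $\Sigma_t=\Sigma(x_t)$, where $\Sigma=\operatorname{Cov}_\xi(\nabla V_\xi)$. We write $\pi_t$ for its law and assume $\operatorname{tr}\Sigma\le\sigma^2$. This is weaker than their assumption that every $V_\xi$ is Lipschitz.

For lower bounds, a *policy* first draws an output time $\tau$, independently of $x_0$ and $B$. It then uses any bounded, positive, progressively measurable rate $\eta_t$. It may know the instance. Its cost is $\mathbb E\int_0^\tau dt/\eta_t$.

### 5.2 Convergence of Riemannian SGD Flow

**Theorem 2.** *(a) Suppose every $\nabla V_\xi$ is $L$-Lipschitz, and put $A_0=L\sigma^2(Ld+\sigma^2)$. For constant $\eta\le\sigma^{-2}$,*

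$$\frac1{\eta T}\int_0^{\eta T}I(\pi_t)dt\le\frac{4K}{\eta T}+8\eta^2A_0 .$$

*This is $O(T^{-2/3})$ for $\eta\asymp T^{-1/3}$. Under LSI, $F(\pi_t)\le e^{-\gamma t/2}K+4\eta^2A_0/\gamma$.*

*(b) Without component smoothness, the schedule gives $I(\bar\pi)\le\epsilon$ in $O(LK/\epsilon+\sqrt L\sigma^2K\epsilon^{-3/2})$ steps. Under LSI, restarting gives $F\le\epsilon$ in $O(\kappa\log(K/\epsilon)+\sqrt L\sigma^2\gamma^{-3/2}\epsilon^{-1/2})$ steps.*

The noise terms in (b) are optimal in every parameter.

**Theorem 3.** *Each of the following holds for some instance with $d=1$ and two components.*

*(a) If $\gamma(1+\epsilon)\le cL$, the instance satisfies LSI and $F(\pi_0)\le C\epsilon$, and every policy reaching $F\le\epsilon$ costs at least $c\sqrt L\sigma^2\gamma^{-3/2}\epsilon^{-1/2}$.*

*(b) If $\epsilon\le cL\min\{1,K\}$, every policy reaching $I\le\epsilon$ costs at least $c\sqrt L\sigma^2K\epsilon^{-3/2}$.*

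The proofs are in Appendix B.

**Remark.** Example 1 of [YW] does not show that their rates are sharp. In one dimension its limiting variance is $1+a$ with $a=\eta\operatorname{Var}(\xi)/2$. Thus $I=a^2/(1+a)$, which is quadratic in $\eta$.

## 6 Riemannian Stochastic Variance Reduction Gradient Flow

**Assumption 2.** $V=\frac1N\sum_iV_i$, and $\frac1N\sum_i|\nabla V_i(x)-\nabla V_i(y)|^2\le L^2|x-y|^2$ for all $x,y$.

### 6.1 Constructing Riemannian SVRG Flows

**The transport flow.** Let $\eta=1/(8L\sqrt N)$, $X_0\sim\pi_0$ and $G_0=\nabla V(X_0)$. For $k\ge0$ and $0<s\le\eta$, define

$$X_{k,s}=\operatorname{Prox}_s(X_k-sG_k),\qquad\pi_{k\eta+s}=\operatorname{Law}X_{k,s},\qquad X_{k+1}=X_{k,\eta}.$$

With probability $1/N$, set $G_{k+1}=\nabla V(X_{k+1})$. Otherwise draw $i$ uniformly and set

$$G_{k+1}=G_k+\nabla V_i(X_{k+1})-\nabla V_i(X_k).$$

The coins and indices are shared by all particles, and laws are conditional on them. So $\pi_t$ is a random curve in Wasserstein space. Running it to time $\eta T$ costs at most $N+3T$ in expectation.

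As in Algorithm 2 of [YW], evaluating one component gradient on the current particles costs one unit, and the entropy term is free. This is a bound for optimization over measures. We do not claim it as an oracle bound for drawing one sample.

**The diffusive flow.** The SDE behind Proposition 5 of [YW] is (3) with

$$\Sigma_t=\operatorname{Cov}_i\big(\nabla V_i(x_t)-\nabla V_i(y_t)\big),$$

where $y_t$ is the position at the latest snapshot and $y_0=x_0$. SVRG Langevin dynamics is (4) with the gradient estimate $\nabla V_i(x)-\nabla V_i(y)+\nabla V(y)$.

In [YW], snapshots occur at fixed times. We instead take one whenever $|x-y|\ge R$, before the next gradient is evaluated. We use the schedule of Section 4 with

$$R^2=L^{-1}\sqrt{N(d+K)}\,(\epsilon/L)^{1/4},\qquad\sigma=2LR.\tag{5}$$

### 6.2 Convergence of Riemannian SVRG Flows

**Theorem 4 (main theorem).** *Under Assumptions 1 and 2, the transport flow satisfies, for every integer $T\ge1$,*

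$$\frac1{\eta T}\int_0^{\eta T}\mathbb EI(\pi_t)\,dt\le\frac{48\sqrt N\,LK}T .$$

*Under LSI,*

$$\mathbb EF(\pi_{\eta T})\le K\exp\Big(-\frac T{\max\{2N,\,128\kappa\sqrt N\}}\Big).$$

*The complexities are therefore $O(N+\sqrt NLK/\epsilon)$ and $O((N+\kappa\sqrt N)\log(K/\epsilon))$.*

**Theorem 5.** *Under Assumptions 1 and 2, the diffusive flow with (5) reaches $I(\bar\pi)\le\epsilon$ at expected cost*

$$O\big(N+\sqrt{N(d+K)}\,K(L/\epsilon)^{5/4}\big).$$

*Under LSI, restarting reaches $F\le\epsilon$ at expected cost*

$$O\big(N\log(K/\epsilon)+\sqrt N\kappa^{5/4}(\sqrt d\,\epsilon^{-1/4}+K^{1/4})\big).$$

*If every $\nabla V_i$ is $L$-Lipschitz, SVRG Langevin dynamics has the same guarantees. Its additional costs are $O(\sqrt dK(L/\epsilon)^{3/2}+\log d)$ and $O(\sqrt d\,\kappa^{3/2}\epsilon^{-1/2}+\log d\,\log(K/\epsilon))$, respectively.*

For the lower bounds, a *proximal span method* performs finitely many updates. Each update forms a linear combination of earlier iterates and evaluated component gradients, and may then apply $\operatorname{Prox}_s$. Its indices, coefficients and output index depend only on $N$, $L$, its budget and its own randomness. The transport flow stopped at a uniform time is such a method.

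A policy for the diffusive flow also chooses its snapshots. These may be any locally finite sequence of stopping times, and each costs $N$.

**Theorem 6.** *(a) For every proximal span method of expected cost at most $Q$, where $Q\ge N$, some instance satisfying Assumptions 1 and 2 has $\mathbb EI\ge c\sqrt NLK/Q$ at the output.*

*(b) Let $d=1$ and $N$ be even. Let half the components be $3x^2/4$ and half $x^2/4$. From $\pi_0=\mathcal N(1,1)$, every policy reaching $F\le\epsilon\le c$ costs at least $c\sqrt N\epsilon^{-1/4}$. With constant learning rate and epoch length, $\liminf_{t\to\infty}F(\pi_t)>0$ for every $\pi_0$.*

*(c) Let $N$ be even and $\epsilon\le cL\min\{1,K\}$. On some instance with $d=1$, every policy that maintains $|x_t-y_t|\le c/\sqrt L$ and reaches $I\le\epsilon$ costs at least*

$$cK\min\{(L/\epsilon)^{3/2},\ \sqrt N(L/\epsilon)^{5/4}\}.$$

The proofs are in Appendix C. Part (a), whose instance has large $K$, matches the first rate of Theorem 4. Parts (b) and (c) match Theorem 5 in $N$ and $\epsilon$ as $\epsilon\to0$, since rule (5) then meets the restriction in (c).

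**Remark.** Part (b) rules out the exponential convergence in [YW, Theorem 3] for their SDE. Their computation of $\frac d{dt}\mathbb E|x_t-y_t|^2$ omits the Itô term $2d$.

## 7 Conclusion

Variance reduction on Wasserstein space attains dimension-free $\sqrt N$ complexity when particles are transported. When they diffuse, the SGD and SVRG flows have polynomial rates that differ from the Euclidean ones. We have not determined the optimal dependence on $d$ and $K$ in Theorem 5, or whether the restriction in Theorem 6(c) can be removed.

## Appendix A. Proofs in Section 4

Rescale so that $L=1$. We begin with two known tools. The first is a Gaussian convolution inequality; see [DNR, PW1]. The second comes from the forward–backward decomposition of [LZ].

**Lemma 3.** *If $\zeta$ is centered and independent of a standard Gaussian $\xi$, then $\mathsf W_2^2(\xi+\zeta,\xi)\le C\,\mathbb E|\zeta|^4$.*

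*Proof.* Let $\zeta_1$ be $\zeta1_{|\zeta|\le1}$ minus its mean. Then $|\zeta_1|\le2$ and $\|\zeta-\zeta_1\|^2\le\mathbb E|\zeta|^4$. For an independent copy $\zeta_1'$,

$$\chi^2(\xi+\zeta_1\,\|\,\xi)=\mathbb Ee^{\langle\zeta_1,\zeta_1'\rangle}-1\le C\,\mathbb E\langle\zeta_1,\zeta_1'\rangle^2\le C\,\mathbb E|\zeta|^4 .$$

Apply Talagrand's inequality and the triangle inequality. ∎

**Lemma 4.** *Let $z$ be Langevin diffusion on $[0,h]$, started from $\nu$ with $F(\nu)<\infty$, and put $D=\int_0^hI(\nu P_t)dt$. Then $\|z_t-z_s\|^2\le C|t-s|(d+D)$. If $\underline r$ is $r$ rounded down to a grid of mesh $\eta$, then at grid times $t$,*

$$\Big\|\int_0^t(\nabla V(z_r)-\nabla V(z_{\underline r}))dr\Big\|^2\le C\eta^2h(d+D).$$

*Proof.* The reversed diffusion has drift $-\nabla V+2u_t$, where $u_t=\nabla\log(\nu P_t/\mu)$ [HP]. Let $f:\mathbb R^d\to\mathbb R^d$ be smooth and 1-Lipschitz. Apply Itô's formula in both directions and subtract. The generator terms cancel, leaving

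$$df(z_t)=\tfrac12(dM_t+d\hat M_t)-\nabla f(z_t)\,u_t(z_t)\,dt.$$

Here $M$ has forward martingale increments and $\hat M$ has backward martingale increments. Each has total quadratic variation at most $2d$ per unit time. For a deterministic piecewise linear weight $g$, the Itô isometry and Cauchy–Schwarz give

$$\Big\|\int g\,df(z)\Big\|^2\le C(d+D)\int g^2.$$

Take $f=\mathrm{id}$ and $g=1_{[s,t]}$ for the first claim. For the second, take $g(r)=\underline r+\eta-r$ on $[0,t]$ and let $f$ be a mollification of $\nabla V$, which converges uniformly. ∎

### A.1 Proof of Theorem 1

Condition on $J$. Window $j\ge0$ is $[t_j,t_{j+1}]$, with length $h_j$ and rate $\eta_j$. Index the chain by time, and let $\underline t$ be the last grid time at or before $t$. For the flow, every time is a grid time.

**Step 1: coupling.** There are a Brownian motion $B$ and a martingale $\mathcal R$ such that, at grid times,

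$$x_t=x_0-\int_0^t\nabla V(x_{\underline r})dr+\sqrt2B_t+\mathcal R_t,\qquad\|\mathcal R_{t_{j+1}}-\mathcal R_{t_j}\|^2\le Ch_j\eta_j^2\sigma^4.\tag{6}$$

For the flow, this follows from $\|(2\,\mathrm{Id}+\eta\Sigma)^{1/2}-\sqrt2\,\mathrm{Id}\|_F^2\le\eta^2\sigma^4/8$.

For the chain, apply Lemma 3 conditionally on the past to couple $\sqrt{2\eta_j}\xi-\eta_j\zeta$ with an increment of $\sqrt2B$. The difference is conditionally centered and has second moment at most $C\eta_j^3\sigma^4$. Fill in $B$ with independent Brownian bridges.

**Step 2: local error.** Let $z^j$ be Langevin diffusion driven by $B$ and started from $x_{t_j}$ at time $t_j$. Put $z^{-1}=z^0$ and

$$\delta_j=x_{t_j}-z^{j-1}_{t_j},\quad a_j=\frac{\|\delta_j\|^2}{h_j^2},\quad\nu_j=\operatorname{Law}z^{j-1}_{t_j},\quad I_j=I(\nu_j),\quad D_j=\int_0^{h_j}I(\nu_jP_t)dt.$$

Thus $a_0=0$, $D_0\le K$, and $D_j\le2h_jI_j$. Since $\nu_{j+1}=(\operatorname{Law}x_{t_j})P_{h_j}$, inequality (2) gives

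$$F(\nu_{j+1})+\tfrac{h_j}3I_{j+1}\le F(\nu_j)+h_ja_j,\qquad I_{j+1}\le e^{3h_j}I_j+2a_j.\tag{7}$$

At grid times in window $j$,

$$x_t-z^j_t=-\int_{t_j}^t(\nabla V(x_{\underline r})-\nabla V(z^j_{\underline r}))dr+\int_{t_j}^t(\nabla V(z^j_r)-\nabla V(z^j_{\underline r}))dr+\mathcal R_t-\mathcal R_{t_j}.$$

The second integral vanishes for the flow. For the chain, replace $z^j$ in it by $z^{j-1}$. Since $|z^j-z^{j-1}|\le e^{h_j}|\delta_j|$, this changes it by at most $3h_j|\delta_j|$. Lemma 4 then applies, with $\eta_j\le h_j$. Grönwall's inequality gives

$$\|x_t-z_t^j\|^2\le Ch_j^2\big(h_j^2a_j+h_jD_j+\eta_j^2\Lambda^2/h_j\big).\tag{8}$$

As $h_{j+1}\ge h_j/8$, we conclude that

$$a_{j+1}\le C\big(h_j^2a_j+h_jD_j+\eta_j^2\Lambda^2/h_j\big).\tag{9}$$

These constants do not depend on $c_0\le1/10$.

**Step 3: the constant-rate windows.** Consider the run kept at rate $\eta$ throughout, and let $A=\sum_{j=1}^Ma_j$ and $S=\sum_{j=1}^MI_j$. Both are finite. Summing (7) and (9),

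$$S\le3K/h+3A,\qquad A\le C\big(h^2A+hK+h^2S+M\eta^2\Lambda^2/h\big).$$

Fix $h=c_0$ small enough to absorb the multiples of $A$. Then

$$A+S\le C(K+M\eta^2\Lambda^2).\tag{10}$$

**Step 4: the shrinking windows.** For $j\ge J$, put $b_j=I_j+2a_j$. By (7) and (9),

$$b_{j+1}\le e^{Ch_j}b_j+C\eta_j^2\Lambda^2/h_j.$$

We have $\sum_{j\ge J}h_j\le h$ and $\sum_{j\ge J}\eta_j^2/h_j\le\eta^2/h$. Also $a_J$ is 64 times its value in Step 3. Averaging over $J$ and using (10),

$$\mathbb E_J\sup_{j\ge J}b_j\le C(K/M+\eta^2\Lambda^2)\le C\epsilon/C_0.\tag{11}$$

For the flow, $\|\delta_j\|\to0$, so $\nu_j$ converges in $\mathsf W_2$ to the final law given $J$. Lower semicontinuity and convexity give $I(\bar\pi)\le\epsilon$ when $C_0$ is large.

**Step 5: the last step of the chain.** The last window $j$ is a single step of size $s\le C\eta^6/d^3$. Write $x=x_{t_j}$ and $\nu=\nu_j$, and let $\rho$ be the final law given $J$. Put $\omega^2=b_j+\eta^2\Lambda^2$. Then $\|\delta_j\|\le s\omega$, and each of $\eta\sqrt d$, $\eta\sigma$, $\eta\sigma^2$ is at most $\omega$. By (11), it suffices to prove $I(\rho)\le C\omega^2$.

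Let $U=V*\mathcal N(0,\eta^2\mathrm{Id})$, and define $I_U$ with $U$ in place of $V$. Then $|\nabla U-\nabla V|\le\eta\sqrt d$, so $\sqrt I$ and $\sqrt{I_U}$ differ by at most $\omega$. In operator norm, $\nabla^2U$ is bounded by 1 and is $\eta^{-1}$-Lipschitz. By (1),

$$\mathcal J(\nu)+\|\nabla U\|_\nu^2\le C\omega^2+2d.$$

Let $\nu'=(\mathrm{id}-s\nabla U)_\#\nu$. The change of variables formula gives

$$\sqrt{\mathcal J(\nu')}\le(1+2s)\big(\sqrt{\mathcal J(\nu)}+2sd/\eta\big),$$

and therefore $\mathcal J(\nu')\le\mathcal J(\nu)+C\omega^2$.

Split the last Gaussian increment into two halves. By Lemma 3, applied conditionally,

$$\mathsf W_2\big(x-s\nabla V(x)-s\zeta+\sqrt s\,\xi,\ \nu'*\mathcal N(0,s\,\mathrm{Id})\big)\le2\|\delta_j\|+s\eta\sqrt d+Cs^{3/2}\sigma^2\le Cs\omega.$$

The other half is heat flow for time $s/2$. Convolution decreases $\mathcal J$, so Lemma 1 gives $\mathcal J(\rho)\le\mathcal J(\nu)+C\omega^2$.

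Finally, the direct coupling gives

$$w:=\mathsf W_2(\rho,\nu)\le C\big(s\omega+s\sqrt d+s\sigma+\sqrt{sd}\big)\le C\eta^2\omega/d.$$

Hence

$$\int(|\nabla U|^2-2\Delta U)\,d(\rho-\nu)\le2\|\nabla U\|_\nu w+w^2+2dw/\eta\le C\omega^2.$$

By (1), $I_U(\rho)\le I_U(\nu)+C\omega^2\le C\omega^2$, as required.

The number of steps is at most $(M+4)2^m$, plus $\log_2d$ for the chain. Since $2^m\le C(1+\Lambda/\sqrt\epsilon)$, the theorem follows. ∎

### A.2 Proof of Proposition 1

We use three elementary facts.

- $\mathcal N_{R+R'}(x+x')\le\mathcal N_R(x)+\mathcal N_{R'}(x')$.
- A path of length $\ell$ has $\mathcal N_R\le\lfloor\ell/R\rfloor\le\ell^2/R^2$.
- A martingale whose total increment has second moment $v$ has $\mathbb E\mathcal N_R\le4v/R^2$. Indeed, stop it successively whenever it moves by at least $R/2$. Every counted interval $(s,t]$ contains a stopping time, and the stopped increments are orthogonal.

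Let $\tau\le CK/\epsilon$ be the final time. By (10) and (11),

$$\mathbb E_J\sum_jh_j(a_j+D_j+\eta^2\Lambda^2)\le CK.\tag{12}$$

Condition on $J$. In the spirit of the shifted processes of [AC], define on window $j$

$$\hat z_t=z^j_t-\big(1-(t-t_j)/h_j\big)\delta_j .$$

This process is continuous. It is Langevin diffusion with an additional adapted drift of norm at most $2|\delta_j|/h_j$. By Girsanov's theorem, its relative entropy with respect to the stationary path law is at most $H=K+\sum_jh_ja_j$.

Consider the path functionals

$$\beta^\pm_t(z)=\frac1{\sqrt2}\Big(z_t-z_0\pm\int_0^t\nabla V(z_r)dr\Big).$$

Under the stationary law both are Brownian motions, the second by reversibility. Hence the laws of $\beta^\pm(\hat z)$ have entropy at most $H$ relative to Wiener measure. By Talagrand's inequality on Wiener space [FÜ], each can be written as a Brownian motion plus a path $g$ with $\mathbb E\int|\dot g|^2\le2H$. Since $\hat z-\hat z_0=(\beta^++\beta^-)/\sqrt2$, the three facts give

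$$\mathbb E\mathcal N_{R/2}(\hat z)\le C\tau(d+H)/R^2 .$$

On window $j$, the path $x-\hat z$ is $\mathcal R-\mathcal R_{t_j}$ plus a second path. The initial norm and the length of this second path total at most $2|\delta_j|+\int|z^j_r-x_{\underline r}|dr$. By (6), (8) and Lemma 4, this quantity and the martingale increment have second moments at most

$$v_j=Ch_j(a_j+d+D_j+\eta^2\Lambda^2).$$

So intervals inside window $j$ contribute at most $Cv_j/R^2$ to $\mathbb E\mathcal N_{R/2}(x-\hat z)$.

Every other counted interval has an endpoint where $|x-\hat z|\ge R/4$. Each half-open window contains at most two endpoints of such intervals. Doob's inequality bounds their contribution by $Cv_j/R^2$ as well. Sum over $j$ and use (12). ∎

## Appendix B. Proofs in Section 5

### B.1 Proof of Theorem 2

Put $u=\nabla\log(\pi_t/\mu)$ and $b=\operatorname{div}\Sigma-\Sigma\nabla V$. The Fokker–Planck equation is

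$$\partial_t\pi_t=\nabla\cdot\big[\pi_t\big(u+\tfrac\eta2\Sigma u+\tfrac\eta2b\big)\big].$$

Cauchy–Schwarz gives $\|\partial_l\Sigma\|_F\le2\sigma L$. The diffusion matrix is thus bounded, Lipschitz and uniformly elliptic. The drift is square integrable and the initial entropy is finite. Under these conditions $\mathcal J(\pi_t)$ is locally integrable in $t\ge0$ [BKRS, Section 7.4]. So the velocity is square integrable, and the chain rule [AGS, Section 10.1.2] gives

$$\tfrac d{dt}F\le-I+\tfrac\eta2\sqrt I\,\|b\|_{\pi_t}\le-\tfrac12I+\tfrac{\eta^2}8\|b\|^2_{\pi_t}.$$

Write $\operatorname{div}_\mu v=\operatorname{div}v-v\cdot\nabla V$. Integrating by parts twice,

$$\int(\operatorname{div}_\mu v)^2d\mu=\int\big(\operatorname{tr}[(\nabla v)^2]+v^\top\nabla^2V\,v\big)d\mu\le\int\big(\|\nabla v\|_F^2+L|v|^2\big)d\mu .$$

By density this holds on $H^1(\mu)$. Let $f=\sqrt{\pi_t/\mu}$, so that $\int|\nabla f|^2d\mu=I/4$. If $v_k$ is the $k$th column of $\Sigma$, then $fb_k=\operatorname{div}_\mu(fv_k)-v_k\cdot\nabla f$. Summing over $k$,

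$$\|b\|_{\pi_t}^2\le16dL^2\sigma^2+2L\sigma^4+\tfrac32\sigma^4I.$$

Since $\eta\sigma^2\le1$, we get $\frac d{dt}F\le-I/4+2\eta^2A_0$. Integration and Grönwall's inequality prove (a).

The first claim of (b) is Theorem 1. A restart at level $K'$ costs $O(\kappa+\sqrt L\sigma^2\gamma^{-3/2}K'^{-1/2})$. Sum over $K'=2^{-k}K>\epsilon$. ∎

### B.2 Proof of Theorem 3

The instance uses the ratchet effect [Bü]: noise that is out of phase with a periodic potential creates a net drift.

Let $\psi$ be a smooth even cutoff with values in $[0,1]$, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. For small $\theta>0$, put

$$\phi(x)=x-\tfrac14\psi(\theta x)\sin x,\quad V_0(x)=\theta\int_0^x\frac\phi{\phi'},\quad V=\log\phi'+V_0,\quad w=(\phi''-\tfrac18)_+ .$$

Then $\phi'\in[\frac12,\frac32]$, the derivatives $\phi''$ and $\phi'''$ are bounded, and $w\le1$. Since $\phi''$ vanishes for $|x|>2/\theta$, we also have $|V''|\le C$. By rescaling, it suffices to treat this absolute value of $L$. The generator $\mathcal L=\partial^2-V'\partial$ satisfies

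$$\mathcal L\phi=-\theta\phi .$$

Since $V_0'(x)/(\theta x)\in[\frac13,3]$, the map $x\mapsto\operatorname{sgn}(x)\sqrt{2V_0(x)}$ has derivative comparable to $\sqrt\theta$. It pushes $\mu$ to a bounded perturbation of the standard Gaussian. By the Holley–Stroock theorem, $\mu$ satisfies LSI with $\gamma=c\theta$. Also $\mathbb E_\mu\phi=0$ and $\mathbb E_\mu x^2\le C/\theta$.

Take $\pi_0\propto e^{\lambda\phi}\mu$ with $\lambda=C_1\sqrt{\epsilon\theta}$, where $C_1$ is a large absolute constant. Integration by parts gives $\theta\,\mathbb E_{\pi_0}\phi=\lambda\,\mathbb E_{\pi_0}\phi'^2$. Therefore

$$\mathbb E_{\pi_0}\phi\ge\tfrac{C_1}4\sqrt{\epsilon/\theta},\qquad F(\pi_0)\le\lambda\,\mathbb E_{\pi_0}\phi\le C\epsilon.$$

**Lemma 5.** *Let $\theta(1+\epsilon)\le c$. Suppose a policy reaches $F\le\epsilon$, and $a_t=\eta_t\Sigma_t$ vanishes whenever $\phi''(x_t)<1/16$. Then there is a value $\tau\ge1/\theta$ whose conditional cost is at most four times the expected cost, and such that on $\mathcal W=[\tau-1/\theta,\tau]$,*

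$$\mathbb E\int_{\mathcal W}a_t\,dt\le C\sqrt{\epsilon/\theta},\qquad\mathbb E\int_{\mathcal W}w(x_t)dt\ge c/\theta,\qquad\mathbb E|V'(x_t)|\le C.$$

*Proof.* Given $\tau$, the process $e^{\theta t}\phi(x_t)$ is a submartingale with drift at least $e^{\theta t}a_t/32$. Thus

$$\mathbb E\phi(x_\tau)\ge e^{-\theta\tau}\mathbb E_{\pi_0}\phi+\frac1{32}\int_0^\tau e^{-\theta(\tau-t)}\mathbb Ea_t\,dt\ge0.\tag{13}$$

LSI implies Talagrand's inequality. So the output law has $\mathbb E\phi\le C\sqrt{\epsilon/\theta}$ and $\mathbb E|\phi|\le C\sqrt{(1+\epsilon)/\theta}$. By Markov's inequality, fix $\tau$ at which these bounds and the cost bound hold up to a factor 4. For large $C_1$, (13) forces $\tau\ge1/\theta$ and gives the first claim.

For $t\in\mathcal W$, nonnegativity of the mean and the submartingale property give

$$\mathbb E|\phi(x_t)|\le2\,\mathbb E\phi(x_t)_+\le2e\,\mathbb E|\phi(x_\tau)|.$$

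Hence $\mathbb E|x_t|\le C\sqrt{(1+\epsilon)/\theta}$, which gives the third claim.

Let $p=1-\frac14\cos x$ and $w_0=(\frac14\sin x-\frac18)_+$. Let $\bar w>0$ be the mean of $w_0$ over a period with weight $1/p$. The equation $p(\chi'/p)'=w_0-\bar w$ has a periodic $C^2$ solution $\chi$. Considering $|x|\le1/\theta$ and $|x|>1/\theta$ separately shows that $\mathcal L\chi\le w-\bar w+C\theta|x|$. Itô's formula now gives

$$\mathbb E\int_{\mathcal W}w\,dt\ge\frac{\bar w}\theta-C-C\,\mathbb E\int_{\mathcal W}(\theta|x_t|+a_t)dt\ge\frac{\bar w}\theta-C\sqrt{\frac{1+\epsilon}\theta}\ge\frac{\bar w}{2\theta}.\qquad∎$$

For Theorem 3, take $V'_\pm=V'\pm\sigma w$, so that $a_t=\eta_t\sigma^2w(x_t)^2$. By Cauchy–Schwarz and Lemma 5,

$$\frac{c\sigma^2}{\theta^2}\le\mathbb E\int_{\mathcal W}a_t\,dt\cdot\mathbb E\int_{\mathcal W}\frac{dt}{\eta_t}.$$

The cost is therefore at least $c\sigma^2\theta^{-3/2}\epsilon^{-1/2}$, proving (a).

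For (b), apply (a) with KL accuracy $c'K$ and $\gamma=\epsilon/(2c'K)$, where $c'$ is small enough that $F(\pi_0)\le K$. By LSI, $I\le\epsilon$ implies this accuracy. ∎

## Appendix C. Proofs in Section 6

### C.1 Proof of Theorem 4

Norms and inner products are over particles, and $\mathbb E$ is over coins and indices. Put

$$F_k=F(\pi_{k\eta}),\quad e_k=\|G_k-\nabla V(X_k)\|,\quad D(s)=\|X_{k,s}-X_k\|,\quad D=D(\eta).$$

Completing the square shows that $X_{k,s}$ minimizes

$$\mathcal H(\operatorname{Law}X)+\langle G_k,X-X_k\rangle+\frac1{2s}\|X-X_k\|^2 .$$

Let $\varphi(s)\le\mathcal H(\pi_{k\eta})$ be the minimum. Using $X_{k,s}$ as a competitor at $s'>s$ shows that $\varphi$ is nonincreasing and $\varphi'(s)\le-D(s)^2/(2s^2)$ almost everywhere. With $\Gamma=\int_0^\eta D(s)^2s^{-2}ds$, we obtain $\varphi(\eta)\le\mathcal H(\pi_{k\eta})-\Gamma/2$.

Smoothness of $V$ and $L\eta\le1/8$ now give

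$$F_{k+1}\le F_k-\frac\Gamma2-\frac{D^2}{2\eta}+e_kD+\frac L2D^2\le F_k-\frac\Gamma2-\frac{5D^2}{16\eta}+2\eta e_k^2.$$

By Lemma 2, the Riemannian gradient at $\pi_{k\eta+s}$, evaluated at $X_{k,s}$, equals $(X_k-X_{k,s})/s-G_k+\nabla V(X_{k,s})$. Hence

$$I(\pi_{k\eta+s})\le3D(s)^2/s^2+2e_k^2.$$

Use this bound both integrated over $s$ and at $s=\eta$. With

$$\mathcal I_k=\frac16\int_{k\eta}^{(k+1)\eta}I(\pi_t)dt+\frac\eta{16}I(\pi_{(k+1)\eta}),$$

we get

$$F_{k+1}+\mathcal I_k\le F_k-\frac{D^2}{8\eta}+\frac52\eta e_k^2.$$

Given the past, the recursive increment of $G$ is unbiased for $\nabla V(X_{k+1})-\nabla V(X_k)$. By Assumption 2, the conditional mean of $e_{k+1}^2$ is at most $(1-1/N)(e_k^2+L^2D^2)$. Since $5\eta NL^2\le1/(8\eta)$,

$$\mathbb E\big[F_{k+1}+5\eta Ne_{k+1}^2+\mathcal I_k\big]\le\mathbb E\Big[F_k+\Big(1-\frac1{2N}\Big)5\eta Ne_k^2\Big].\tag{14}$$

As $e_0=0$, summing gives $\int_0^{\eta T}\mathbb EI(\pi_t)dt\le6K$. This is the first claim.

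Under LSI, $\mathcal I_k\ge qF_{k+1}$ with $q=\gamma\eta/8=1/(64\kappa\sqrt N)$. By (14), the quantity $\mathbb E[(1+q)F_k+5\eta Ne_k^2]$ contracts at each step by the factor $\max\{(1+q)^{-1},1-\frac1{2N}\}$. Since $(1+q)^{-1}\le e^{-q/2}$, the second claim follows. ∎

### C.2 Proof of Theorem 5

The snapshot rule ensures $\operatorname{tr}\Sigma_t\le L^2R^2$ for the flow and $|\zeta_k|\le2LR$ for the chain. So Theorem 1 applies. There are at most $1+\mathcal N_R(x)$ snapshots. By Proposition 1, the flow has expected cost

$$O\Big(N+\frac{LK}\epsilon+\frac{L^{5/2}R^2K}{\epsilon^{3/2}}+\frac{NK(d+K)}{\epsilon R^2}\Big).$$

The choice (5) balances the last two terms. They dominate the second because $\epsilon\le LK$. The chain adds $O(\sqrt dK(L/\epsilon)^{3/2}+\log d)$.

A restart at level $K'$ costs $O(N+\sqrt{N(d+K')}\,\kappa^{5/4}K'^{-1/4})$. The chain adds $O(\sqrt d\,\kappa^{3/2}K'^{-1/2}+\log d)$. Sum over $K'=2^{-k}K>\epsilon$. ∎

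### C.3 Proof of Theorem 6

**Part (a).** We first show that $\|\operatorname{Prox}_s(Y)-Y\|^2\le sd$. Move the minimizer a fraction $t$ along its geodesic toward $\operatorname{Law}Y$. By monotonicity of the optimal map, $\mathcal H$ increases by at most $-d\log(1-t)$. The squared distance is multiplied by $(1-t)^2$. Minimality as $t\downarrow0$ gives the bound.

By [CDHS], for each $n$ there is a smooth $g:\mathbb R^n\to\mathbb R$ with these properties:

- $\nabla g$ is 1-Lipschitz and $g(0)-\inf g\le Cn$;
- $|\nabla g(x)|\ge1$ whenever $x_n=0$;
- if $x$ is supported on the first $j\ge0$ coordinates, then $\nabla g(x)$ is supported on the first $j+1$.

Take $n=\lceil4Q/N\rceil$. As in [FLLZ], put $f_i(x)=\sqrt N g(x^{(i)})$ on $N$ disjoint blocks, and let $f$ be the average. For large $\beta$, set

$$V_i(x)=\beta f_i(x/\sqrt\beta)+|x|^2/(2\beta),\qquad\pi_0=\mathcal N(0,\mathrm{Id}).$$

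Assumption 2 holds with $L=2$, and other values of $L$ follow by rescaling. Also $F(\pi_0)\le\beta(f(0)-\inf f)+o(\beta)$, so we may take $K=C\beta\sqrt Nn$.

Fix the method's randomness and let $\beta\to\infty$. By induction and the bound on Prox, the rescaled iterates $X_k/\sqrt\beta$ converge in $L^2$ to the iterates of a Euclidean span method for $f$, started at 0.

With probability at least $1/2$, the method uses at most $2Q$ gradients. At least half the blocks then have last coordinate zero, so $|\nabla f|^2\ge1/2$ at the limiting output. By (1), $I(\pi)\ge\|\nabla V\|_\pi^2-2Ld$. Fatou's lemma gives $\mathbb EI\ge\beta/8$ for large $\beta$. This is at least $c\sqrt NLK/Q$. ∎

The other two parts need an occupation bound.

**Lemma 6.** *Let $dx_t=b_tdt+\sqrt{2+a_t}\,dB_t$ in one dimension, with $a_t\ge0$. Let $\mathcal W$ be an interval of length $\ell\ge1$ with $\mathbb E\int_{\mathcal W}(|b_t|+a_t)dt\le C\ell$. Suppose $y_t$ is adapted and piecewise constant, with $S$ expected jumps in $\mathcal W$. For each $\delta\in(0,1)$ there is $c_\delta>0$ such that*

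$$\mathbb E\int_{\mathcal W}1\{|x_t-y_t|\le r\}\,dt\le\delta\ell,\qquad r=c_\delta(1+S/\ell)^{-1/2}.$$

*Proof.* Cut $\mathcal W$ into $n=\lceil2(\ell+S)/\delta\rceil$ equal pieces. Those containing a jump have expected total length at most $\delta\ell/2$.

On a piece $[u,v]$, apply Itô's formula to $f(x_t-y_u)$, where $f''=1_{[-r,r]}$ and $|f'|\le r$. This gives

$$\mathbb E\int_u^v1\{|x_t-y_u|\le r\}dt\le2r\,\mathbb E\int_u^v|b_t|dt+r\Big(\mathbb E\int_u^v(2+a_t)dt\Big)^{1/2}.$$

The sum over the pieces is at most $Cr(\ell+\sqrt{n\ell})$. This is at most $\delta\ell/2$ for small $c_\delta$. ∎

Below, $a_t=\eta_t\Sigma_t$ and $T_{\mathcal W}=\mathbb E\int_{\mathcal W}dt/\eta_t$. Cauchy–Schwarz gives

$$\Big(\mathbb E\int_{\mathcal W}\sqrt{\Sigma_t}\,dt\Big)^2\le T_{\mathcal W}\cdot\mathbb E\int_{\mathcal W}a_t\,dt.\tag{15}$$

**Part (b).** Here $\mu=\mathcal N(0,1)$ and $\Sigma_t=(x_t-y_t)^2/4$. Given $\tau$, the function $q(t)=\mathbb Ex_t^2-1$ satisfies

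$$q'=-2q+\mathbb Ea_t,\qquad q(0)=1.$$

In particular $q\ge0$. Talagrand's inequality bounds the second moment of the output by $1+C\sqrt\epsilon$. By Markov's inequality, fix $\tau$ with $q(\tau)\le C\sqrt\epsilon$ and conditional cost at most three times the expected cost.

Then $\tau\ge1$. On $\mathcal W=[\tau-1,\tau]$ we have $q\le C$ and $\mathbb E\int_{\mathcal W}a_t\,dt\le C\sqrt\epsilon$. Lemma 6 with $\delta=1/2$ and (15) give

$$T_{\mathcal W}(1+S)\cdot\mathbb E\int_{\mathcal W}a_t\,dt\ge c.\tag{16}$$

The conditional cost is thus at least $T_{\mathcal W}+N(1+S)\ge c\sqrt N\epsilon^{-1/4}$.

Now fix the learning rate and epoch length, and let $\pi_0$ be arbitrary. Since $q(0)\ge-1$,

$$q(\tau)\ge-e^{-2\tau}+e^{-2}\,\mathbb E\int_{\mathcal W}a_t\,dt.$$

Suppose $F(\pi_\tau)\to0$ along a sequence $\tau\to\infty$. Then this integral tends to zero, and $q$ stays bounded on $\mathcal W$. As $T_{\mathcal W}$ and $S$ are bounded, this contradicts (16). ∎

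**Part (c).** Use the instance of Appendix B.2 with KL accuracy $\epsilon_0=c'K$ and $\theta\asymp\epsilon/(LK)$, so that $I\le\epsilon$ implies $F\le\epsilon_0$. Let $G(x)=\int_0^xw$. Give half the components derivative $V'+G$ and half $V'-G$. Then $\Sigma_t=(G(x_t)-G(y_t))^2$.

Suppose $|x_t-y_t|$ is at most a small absolute constant. If $\Sigma_t\ne0$, the segment between them meets $\{\phi''\ge1/8\}$, so $\phi''(x_t)\ge1/16$. Hence Lemma 5 applies.

Since $w\le1$, the particle spends expected time at least $c_2/\theta$ of $\mathcal W$ in $\{w\ge c_2\}$, for some absolute $c_2>0$. On that set $\sqrt{\Sigma_t}\ge c|x_t-y_t|$, because $w$ is nonnegative and Lipschitz. Lemma 6 with $\delta=c_2/2$ gives

$$\mathbb E\int_{\mathcal W}\sqrt{\Sigma_t}\,dt\ge c\,\theta^{-1}(1+\theta S)^{-1/2}.$$

By (15) and Lemma 5, $T_{\mathcal W}(1+\theta S)\ge c\,\theta^{-3/2}\epsilon_0^{-1/2}$.

If $\theta S\le1$, then $T_{\mathcal W}\ge c\,\theta^{-3/2}\epsilon_0^{-1/2}$. Otherwise $T_{\mathcal W}+NS\ge2\sqrt{NST_{\mathcal W}}\ge c\sqrt N\theta^{-5/4}\epsilon_0^{-1/4}$. Substituting $\theta$ and $\epsilon_0$ proves the claim. ∎
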